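# Will Membership Queries Help with Unambiguous Grammars?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether ambiguity is what makes context-free grammars hard to learn with membership queries. For finite automata it is: NFAs are cryptographically hard to predict, while unambiguous NFAs can be learned in polynomial time.

We show that grammars behave differently. If factoring Blum integers is intractable, or more generally if there are pseudorandom functions with polynomial-size branching programs, then no polynomial time algorithm predicts unambiguous context-free grammars with membership queries. If the functions have quasi-polynomial security, grammars of size $s$ require time $s^{\Omega(\log s/\log\log s)}$. The form of the learner's hypotheses is unrestricted. It follows that the polynomial time learnability of weighted automata does not extend to weighted grammars.

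## 1 Introduction

We consider a learner that receives random strings classified by an unknown grammar, may ask whether strings of its own choice belong to the language, and must then classify a new random string. Without the queries, this is cryptographically hard already for DFAs [15]. With them, DFAs can be learned in polynomial time [1]. Angluin and Kharitonov [2] showed that the queries do not rescue NFAs or context-free grammars (CFGs). A similar result holds for regular expressions [3].

The reductions of [2] encode the inputs of a hard function as strings of a special form. They make the target give one fixed answer on all other strings, so that querying those strings is pointless. An NFA or CFG accepts a malformed string by guessing where it is malformed, and so has one parse for each defect.

For automata this ambiguity cannot be avoided. An unambiguous NFA is a multiplicity automaton with values 0 and 1, and is therefore learnable in polynomial time [5, 6]. This raises our question: is ambiguity also the source of the difficulty for grammars?

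The known positive results require more than unambiguity. Some treat special grammars, such as simple deterministic [14], structurally reversible [8] or congruential [10] ones. Others give the learner queries about parse trees [11, 19]. On the negative side, there is no general way to disambiguate the grammars of [2] cheaply: Mengel and Vinall-Smeeth [16] proved that converting an NFA for a finite language into an unambiguous CFG can require exponential size. We know of no earlier representation-independent hardness result for unambiguous CFGs with membership queries.

First, we give an unconditional construction. We choose an encoding for which a small *random* unambiguous grammar accepts any given malformed string with very high probability. The grammar does reject some malformed strings, but the random examples say nothing about which ones, and the learner cannot find them.

Second, we apply the construction to pseudorandom functions, in the manner of Valiant [20] and Goldreich, Goldwasser and Micali [12]. This shows that unambiguous CFGs are not polynomially predictable with membership queries if factoring Blum integers is intractable, which is one of the assumptions used in [2] for general CFGs.

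Several ingredients come from earlier work. Repeating an input so that an automaton can read it many times is due to Pitt and Warmuth [18], and our checksums are universal hash functions [9]. We color a set of constraints so that omitting any one color leaves a problem of bounded width, as in Baker's shifting technique [4]. The layout of the constraints was suggested by the circular drawings with sparse crossing graphs and large treewidth of Hickingbotham, Illingworth, Mohar and Wood [13].

## 2 Preliminaries

### 2.1 Grammars and branching programs

Logarithms are to base 2, and $[t]=\{1,\dots,t\}$. Grammars have terminal alphabet $\{0,1\}$. The *size* of a grammar is the length of a standard binary encoding of it. A grammar is *unambiguous* if no string has two parse trees. We write $\mathcal C_{UCFG}$ for the representation of concepts by unambiguous CFGs.

A *branching program* is a directed acyclic graph with a start node. Each sink is labeled 0 or 1. Every other node names an input bit and has one outgoing edge for each value of that bit. The size of the program is its number of nodes. Polynomial-size boolean formulas, and hence polynomial-size constant-depth threshold circuits, have polynomial-size branching programs.

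### 2.2 Prediction with membership queries

We use the model of [2]. A predictor is given a bound $s$ on the size of the target, a bound on the length of examples, and an error bound $\epsilon$. It may make membership queries and draw classified examples from an unknown distribution. It then draws one unclassified example, the *challenge*, and guesses its classification. For every target and distribution within the bounds, the guess must be wrong with probability at most $\epsilon$.

We always take the length bound to be $s$ and take $\epsilon=1/4$, so a time bound is a function $T(s)$. Our lower bounds hold even if the predictor may make *late queries*, that is, membership queries after it sees the challenge, on any string but the challenge itself.

## 3 A randomized reducibility for prediction with membership queries

A reduction in the sense of [2] answers every membership query correctly. It is enough to answer correctly the queries that are actually asked. We therefore answer according to an ideal concept, which need not have a small grammar, and compare it with a randomly chosen concept that does.

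**Definition 1** Let $e:\{0,1\}^{\ell}\to\{0,1\}^n$ be injective and let $F:\{0,1\}^{\ell}\to\{0,1\}$. The *ideal concept* is
$$W_F=\{0,1\}^n\setminus\{e(x):F(x)=0\}.$$
A random grammar $G$ *$\eta$-imitates $F$ through $e$* if the following hold.

1. The language of $G$ always agrees with $W_F$ on the image of $e$.
2. For each fixed binary string $z$, the language of $G$ disagrees with $W_F$ on $z$ with probability at most $\eta$.

**Lemma 2** *Let $A$ predict $\mathcal C_{UCFG}$ with membership queries in time $T$. For each $e$ and each $s\ge n$ there is a predictor $A'$ with the following properties.*

1. *It simulates at most $T(s)$ steps of $A$, makes at most $T(s)$ oracle calls, and evaluates or inverts $e$ at most $T(s)$ times.*
2. *If $F$ is $\eta$-imitated through $e$ by a random grammar that is always unambiguous and of size at most $s$, then $A'$ predicts $F$ under every distribution with error at most $1/4+\eta T(s)$.*

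*The predictor $A'$ makes late queries only if $A$ does.*

Here inverting $e$ includes recognizing its image. The proofs of all the lemmas are in Section 7.

## 4 Unambiguous grammars and ruler words

We first describe the idea. Our encoding writes the input many times, and a string is well formed if it passes certain equality tests. Most of the tests have one of the colors $1,\dots,t$. For each color $b$, a small unambiguous grammar can evaluate all the tests *except* those of color $b$. Different colors $b$ call for parse trees of different shapes.

Let $\Gamma\subseteq[t]$ be the set of colors with a failed test. We would like to generate the strings with $\Gamma\neq\emptyset$, each exactly once. The grammar that ignores $b$ can generate the strings for which $\Gamma$ is $S$ or $S\cup\{b\}$, that is, for which $\Gamma$ lies on a given edge of the $t$-cube. So we would like a perfect matching of the cube with $\emptyset$ removed.

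Parity forbids this. But if $t$ is odd, there is a matching that misses only $\emptyset$ and the opposite corner $[t]$. A string at that corner fails at least $t$ tests. Secret checksums then have $t$ independent chances to catch it.

### 4.1 Ruler words

Fix an odd integer $t\ge3$ and positive integers $k$ and $L$. Put
$$m=t+2,\qquad q=2^k,\qquad N=Lm^t.$$
Let $K$ be the field with $q$ elements. We write its elements as $k$-bit strings, and so identify $K^t$ with $\{0,1\}^{tk}$ and $K^N$ with $\{0,1\}^{kN}$. A *word* is an element of $K^N$.

The *level* of a position $p\in[N]$ is the largest $j$ such that $m^j$ divides $p$. For $x=(x_0,\dots,x_{t-1})\in K^t$, the *ruler word* $e(x)$ has $x_j$ at every position of level $j<t$, and 0 at all other positions. For example, when $t=3$ it begins
$$x_0^4\,x_1\,x_0^4\,x_1\,x_0^4\,x_1\,x_0^4\,x_1\,x_0^4\,x_2\,x_0^4\,x_1\cdots,$$
where the exponents denote repetition. The map $e$ is injective, and can be evaluated and inverted in time polynomial in $kN$.

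A *link* of level $j<t$ is a pair of successive positions of level $j$. There are two kinds.

1. A link $\{im^j,(i+1)m^j\}$ with $i\bmod m\in[t]$. We denote it by $\langle j,i\rangle$ and give it color $i\bmod m$.
2. A link $\{(mu-1)m^j,(mu+1)m^j\}$. We give it color 0.

Each link $\{p,p'\}$ with $p<p'$ defines a *test*, the linear form $z_p-z_{p'}$, which has the color of the link. For each position $p$ of level at least $t$, we also count $z_p$ as a test of color 0.

Let $\Gamma(z)\subseteq\{0,\dots,t\}$ be the set of colors of the tests that are nonzero at $z$. Then $z$ is a ruler word if and only if $\Gamma(z)=\emptyset$.

### 4.2 Secret checksums

If $j\geq1$ and the link $\langle j,i\rangle$ has color $a$, its *successor* is $\langle j-1,mi+a\rangle$. The successor also has color $a$, and lies between the two ends of $\langle j,i\rangle$. Distinct links have distinct successors.

The links of nonzero color are thus partitioned into maximal sequences of successors, which we call *nests*. A nest has a single color. It has one link of each level $0,\dots,h$, for some $h<t$ called its *height*. For example, when $t=3$ the links $\{10,15\}$ and $\{12,13\}$ form a nest of color 2.

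Choose a coefficient $r_{p,p'}\in K$ uniformly and independently for each link of nonzero color. The *checksum* of a nest $C$ is the linear form
$$\sum_{\{p,p'\}\in C,\ p<p'} r_{p,p'}\,(z_p-z_{p'}).$$
Whatever the coefficients, all checksums vanish on ruler words. Call $z$ *counterfeit* if $\Gamma(z)=[t]$ and all checksums vanish at $z$.

**Lemma 3** *Each fixed word is counterfeit with probability at most $q^{-t}$.*

### 4.3 Representing a branching program

Let $F:K^t\to\{0,1\}$ have a branching program of size at most $L$. We run the program on an arbitrary word $z$ as follows. Begin at the start node and scan the positions from left to right. At position $p$, if $p$ has level $j<t$ and the current node names a bit of $x_j$, follow the edge selected by the corresponding bit of $z_p$. Otherwise stay at the current node.

Each of the $L$ periods of $m^t$ positions contains every level below $t$. So each period advances the program by at least one step until a sink is reached, and the scan ends at a sink. Let $M(z)$ be its label. Then $M(e(x))=F(x)$.

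For $b\in[t]$, the *$b$-view* of $z$ consists of three items:

- the bit $M(z)$;
- whether all checksums vanish at $z$;
- the set $\Gamma(z)\setminus\{b\}$.

**Lemma 4** *There is an absolute constant $c$ such that, for every choice of the coefficients and every $b\in[t]$, the words with any given $b$-view are generated by an unambiguous grammar of size at most $(Lqm^t)^c$.*

The essential point is that the exponent of $q$ does not depend on $t$.

**Lemma 5** *For odd $t$, the subsets of $[t]$ other than $\emptyset$ and $[t]$ can be partitioned into pairs $\{S,S\cup\{b\}\}$ with $b\notin S$.*

We now assemble the grammar.

**Theorem 6** *There is an absolute integer constant $c_0\geq 1$ with the following property. Every $F:\{0,1\}^{tk}\to\{0,1\}$ with a branching program of size at most $L$ is $q^{-t}$-imitated through $e$ by a random grammar that is always unambiguous and of size at most $(Lqm^t)^{c_0}$.*

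*Proof.* Fix a pairing as in Lemma 5 and choose the coefficients at random. Consider the following sets of words.

1. The words with $M(z)=1$.
2. The words with $M(z)=0$ for which some checksum is nonzero or $0\in\Gamma(z)$.
3. For each pair $\{S,S\cup\{b\}\}$, the words with $M(z)=0$ for which all checksums vanish and $\Gamma(z)\setminus\{b\}=S$.

The last condition in 3 says exactly that $\Gamma(z)$ is a member of the pair. Hence all these sets are pairwise disjoint, for every choice of the coefficients. Their union omits precisely the words that have $M(z)=0$ and are either ruler words or counterfeit.

Membership in sets 1 and 2 depends only on the 1-view, which has at most $2^{t+2}$ values. Each set in 3 consists of the words with one particular $b$-view. So the union is a disjoint union of at most $2^{t+3}$ languages from Lemma 4. Take their grammars, with disjoint sets of nonterminals, and add a new start symbol with one rule leading to each. The resulting grammar is unambiguous, and its size is bounded by a fixed power of $Lqm^t$.

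Since $M(e(x))=F(x)$, its language differs from $W_F$ only on counterfeit words. No ruler word is counterfeit, which gives condition 1 of Definition 1. Lemma 3 gives condition 2. Q.E.D.

## 5 Membership queries and pseudorandom functions

In Theorem 6, both the number of possible inputs and the reciprocal of the imitation error are $q^t$. For fixed $t$, the grammar has size $O((Lq)^{c_0})$. Thus, given a polynomial time learner, we can choose $t$ so large that the learner can neither enumerate the inputs nor find a counterfeit word. We now make this precise.

**Definition 7** A *branching program family* gives, for each $\lambda\ge2$, a distribution on functions $\{0,1\}^\lambda\to\{0,1\}$ that have branching programs of size at most $\lambda^{c_1}$, where $c_1$ is a fixed integer. The family is *$\tau$-secure* if no probabilistic oracle algorithm running in time $\tau(\lambda)$ distinguishes it from a uniformly random function with advantage at least $1/8$ for all sufficiently large $\lambda$.

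The usual definition of pseudorandom functions implies $\tau$-security for every polynomial $\tau$.

**Theorem 8** *The following hold even when late queries are allowed.*

1. *If some branching program family is $\tau$-secure for every polynomial $\tau$, then $\mathcal C_{UCFG}$ is not polynomially predictable with membership queries.*
2. *If some branching program family is $\lambda^{\log\lambda}$-secure, then for some $\delta>0$, $\mathcal C_{UCFG}$ is not predictable with membership queries in time $s^{\delta\log s/\log\log s}$.*

The proof is in Section 7.4.

Naor and Reingold [17] showed that there are pseudorandom functions computable by polynomial-size constant-depth threshold circuits if factoring Blum integers is intractable, and also under the decisional Diffie–Hellman assumption. These functions satisfy the hypothesis of part 1.

**Corollary 9** *Assume that factoring Blum integers is intractable, or that the decisional Diffie–Hellman assumption holds. Then there is no polynomial time algorithm for any of the following tasks.*

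1. *Predicting unambiguous CFGs with membership queries.*
2. *Predicting CFGs with queries that return the number of parse trees of a string.*
3. *Learning unambiguous CFGs from membership and equivalence queries, using any hypotheses that can be evaluated in polynomial time.*
4. *Learning weighted CFGs over the rationals from queries for the weight of a string and equivalence queries, using any such hypotheses.*

For item 2, counting the parse trees of a string in an unambiguous grammar is a membership query. Item 3 follows from the standard replacement of equivalence queries by random examples [1]. For item 4, give every rule of an unambiguous grammar weight 1; the resulting function is the characteristic function of its language. The analogue for finite automata of each of the four tasks is solvable in polynomial time [5, 6].

## 6 Additional remarks

The hard distribution is that of $e(x)$ for uniform $x$. It does not depend on the target, and the learner can sample it. The hard languages are finite, and their grammars have no recursion. Such a grammar is also a noncommutative arithmetic circuit for the sum of the strings it generates. So the same lower bound applies to learning these circuits from queries for the coefficient of a monomial.

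The parse trees of a hard grammar have at most $t$ shapes, all known in advance, and a constant $t$ defeats any given polynomial time learner. Every positive random example has the shape associated with $b=1$. Thus it would not help to supply the positive examples with their unlabeled parse trees. What the reduction cannot do is answer structural queries, such as those of [19], about malformed words. The shape used for such a word depends on $M(z)$ and on the checksums.

Our lower bound is only quasi-polynomial, because ruler words have length at least $(t+2)^t$. We do not know whether unambiguous CFGs can be predicted with membership queries in quasi-polynomial time. We also leave deterministic pushdown automata open. In our grammars, the color to be ignored depends on the entire word.

## 7 Proofs

### 7.1 The reduction

*Proof of Lemma 2.* The predictor $A'$ runs $A$ with size bound $s$ and handles its oracle calls as follows.

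1. For a classified example, $A'$ draws $(x,F(x))$ and returns $(e(x),F(x))$.
2. For the challenge, $A'$ draws its own challenge $x^*$ and returns $e(x^*)$.
3. For a membership query $z$, $A'$ returns 0 if $|z|\ne n$. If $z=e(x)$, it queries $x$ and returns $F(x)$. Otherwise it returns 1.

It outputs the guess of $A$. If $A$ exceeds $T(s)$ steps, or makes a late query on the challenge, $A'$ halts with output 0. Since $e$ is injective, $A'$ never makes a late query on $x^*$.

Fix the coins of $A$, the sequence of random examples, and the challenge. This fixes the simulated run, in which at most $T(s)$ membership queries are answered according to $W_F$. Now draw $G$ independently. With probability at least $1-\eta T(s)$, its language agrees with $W_F$ on all these queries. It always agrees on the examples and on the challenge. In that event the simulated run is also the run of $A$ with target $G$, and the correct guess is the same.

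For each fixed $G$, the algorithm $A$ errs with probability at most $1/4$ on the distribution of $e(x)$. Averaging over $G$ shows that $A'$ errs with probability at most $1/4+\eta T(s)$. Q.E.D.

### 7.2 Checksums and the pairing

*Proof of Lemma 3.* The set $\Gamma(z)$ does not depend on the coefficients, so we may assume $\Gamma(z)=[t]$. For each color in $[t]$, choose a nest of that color containing a link whose test is nonzero at $z$. The value at $z$ of its checksum is a nonzero linear function of the coefficients of that nest, and so is uniform in $K$. The $t$ chosen nests have no link in common, so the $t$ values are independent. They all vanish with probability $q^{-t}$. Q.E.D.

*Proof of Lemma 5.* By the theorem of de Bruijn, van Ebbenhorst Tengbergen and Kruyswijk [7], the subsets of $[t]$ can be partitioned into chains of the form
$$S_i\subset S_{i+1}\subset\dots\subset S_{t-i},\qquad |S_j|=j.$$
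Such a chain has $t-2i+1$ members, which is even. The chain that starts at $\emptyset$ ends at $[t]$; remove these two members from it. Then pair off consecutive members of each chain. Q.E.D.

### 7.3 Ignoring one color

*Proof of Lemma 4.* Fix $b\in[t]$ and the coefficients. Let $\Lambda$ consist of all the checksums and all the tests of colors other than $b$. The *support* of a test is its set of one or two positions. The support of a checksum is the union of the links in its nest, even if some coefficients are zero.

An interval *splits* a set if it contains some but not all of its elements. It splits a form if it splits its support. We construct a binary tree of intervals, each of which splits at most ten members of $\Lambda$, and then turn the tree into a grammar.

**Blocks.** Define a nondecreasing map on the integers by
$$\pi(i)=\lceil (i-b)/m\rceil .$$
Thus $\pi(i)=u$ exactly when $mu+b-m+1\le i\le mu+b$. A *$j$-block* is a set $\{p\in\mathbb Z:\pi^j(p)=i\}$, where $\pi^j$ is the $j$-fold iterate. It is an interval of $m^j$ integers. Since $\pi(mu)=u$, it contains exactly one multiple of $m^j$, namely $im^j$, which we call its *center*. Each $(j+1)$-block is the union of $m$ consecutive $j$-blocks.

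For example, when $t=3$ and $b=2$, the intervals $\{3,\dots,7\}$ and $\{8,\dots,12\}$ are 1-blocks. The link $\{7,8\}$ between them has the ignored color.

Since $1\le b\le m-2$, the definition of $\pi$ gives the following.

> (A) Let $i=mu+a$ with $a\in[t]$. If $a<b$, then $\pi(i)=\pi(i+1)=u$. If $a>b$, then $\pi(i)=\pi(i+1)=u+1$. If $a=b$, then $\pi(i)=u$ and $\pi(i+1)=u+1$. Also, $\pi(mu-1)=\pi(mu+1)=u$.

In particular, a link of level $l$ whose color is not $b$ lies in a single $(l+1)$-block.

Now consider a nest of color $a$ and height $h$, with links $\langle l,i_l\rangle$ for $0\le l\le h$. Since $i_{l-1}=mi_l+a$, fact (A) shows that $\pi$ maps $\{i_{l-1},i_{l-1}+1\}$ into $\{i_l,i_l+1\}$. Hence for $l\le j\le h$, the map $\pi^j$ sends the link of level $l$ into $\{i_j,i_j+1\}$. So that link lies in the two $j$-blocks centered at the ends of the link of level $j$. The ends of links of level above $j$ are themselves centers of $j$-blocks. This proves the following.

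> (B) If $j\le h$, every $j$-block that meets the support of the nest has its center in that support. Moreover, $\pi^h$ maps the support onto $\{i_h,i_h+1\}$.

**Counting split forms.** A *run* is a union $J$ of consecutive $j$-blocks such that either $j=t$, or $j<t$ and $J$ lies in one $(j+1)$-block $I$. We claim that a run splits at most ten members of $\Lambda$.

We use two simple facts. An interval splits at most two links of any given level. A position belongs to at most two links, and hence to the supports of at most two nests.

A test with one position is never split. For a link of level $l$ and color other than $b$, there are three cases.

1. If $l<j$, the link lies in a single $j$-block and is not split.
2. At most two links with $l=j$ are split.
3. If $l>j$, then $j<t$, and both ends of the link are multiples of $m^{j+1}$. If the link is split, one of its ends is the center of $I$. At most two links qualify.

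For a nest of color $a$ and height $h$, there are again three cases.

1. Suppose $h<j$. If $a\neq b$, then by (A) and (B) the support lies in a single $(h+1)$-block and is not split. If $a=b$, then by (A) the map $\pi^h$ sends the level 0 link $\{i_0,i_0+1\}$ onto $\{i_h,i_h+1\}$. By (B), that link meets the same $h$-blocks as the whole support. Since $J$ is a union of $h$-blocks, it splits the support only if it splits that link. At most two nests qualify.
2. Suppose $h=j$. By (B), $J$ splits the support only if it splits the nest's link of level $j$. At most two nests qualify.
3. Suppose $h>j$, so that $j<t$. If $J$ splits the support, then $I$ meets it. By (B), applied with $j+1$, the center of $I$ belongs to the support. At most two nests qualify.

So $J$ splits at most four tests and six checksums, as claimed.

**The tree.** Take as root the union of the $t$-blocks that meet $[N]$. A run of two or more $j$-blocks has two children: the union of all but the last block, and the last block. A single $j$-block with $j\ge1$ is treated as the run of its $m$ blocks of the next lower level. The 0-blocks are leaves.

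Intersect every node with $[N]$, delete the empty nodes, and suppress the nodes with one child. The result is a binary tree of intervals, with root $[N]$ and the single positions as leaves. All supports lie in $[N]$, so each node still splits at most ten members of $\Lambda$.

**The grammar.** Label each test in $\Lambda$ with its color and each checksum with the symbol $*$. There are $t+1$ possible labels. For a node $J$ and a string $y\in K^J$, define the *summary* $(\sigma,\Phi)$ of $y$ as follows.

- For each form in $\Lambda$ split by $J$, the vector $\sigma$ records the sum of the terms of that form at positions in $J$.
- The set $\Phi$ consists of the labels of the forms in $\Lambda$ that have support inside $J$ and are nonzero at $y$.

There are at most $q^{10}2^{t+1}$ summaries at each node.

Suppose $J$ has children $J_1$ and $J_2$. Consider a form that is split by $J$, or whose support is inside $J$ but inside neither child. Each child either splits this form or is disjoint from its support. So its sum over $J$ is obtained by adding values recorded at the children. Every other form supported inside $J$ is already accounted for in the label set of a child. Therefore the summary of $y_1y_2$ at $J$ is a function of the summaries of $y_1$ at $J_1$ and $y_2$ at $J_2$. Write this function as $\alpha_1\circ_J\alpha_2$.

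Introduce a nonterminal $[J,u,v,\alpha]$ for each node $J$ of the tree, each pair $u,v$ of nodes of the branching program, and each summary $\alpha$ at $J$. For an internal node $J$, include all rules
$$[J,u,v,\alpha_1\circ_J\alpha_2]\ \to\ [J_1,u,u',\alpha_1]\ [J_2,u',v,\alpha_2].$$
For each leaf $\{p\}$, each program node $u$ and each $y\in K$, include the rule
$$[\{p\},u,v,\alpha]\ \to\ y.$$
Here $v$ is the node reached from $u$ by scanning $y$ at position $p$, the summary of $y$ is $\alpha$, and $y$ is written as $k$ terminal bits.

By induction on $J$, the nonterminal $[J,u,v,\alpha]$ generates exactly the strings $y\in K^J$ that have summary $\alpha$ and take the scan from $u$ to $v$. It generates each of them by exactly one parse tree. Indeed, $J$ determines where $y$ is divided, the two parts determine $\alpha_1$ and $\alpha_2$, and $u$ together with the first part determines $u'$.

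The root splits no form. Its label set for a word $z$ is $\Gamma(z)\setminus\{b\}$, together with $*$ exactly when some checksum is nonzero. Add a start symbol with a rule leading to $[[N],u_0,v,\alpha]$ whenever $u_0$ is the start node, $v$ is a sink, and the label of $v$ and the summary $\alpha$ give the required view. Different start rules generate disjoint sets. So the grammar is unambiguous and generates exactly the words with that view.

It has at most
$$N\,(L^3q^{20}4^{t+1}+Lq)+L$$
rules, each with at most $\max(2,k)$ symbols on the right. Since $N=Lm^t$ and $m\ge5$, its size is bounded by a fixed power of $Lqm^t$. Q.E.D.

### 7.4 Pseudorandom functions and membership queries

*Proof of Theorem 8.* Suppose $A$ predicts $\mathcal C_{UCFG}$ in time $T$. Given $\lambda$, put $L=\lambda^{c_1}$ and $k=\lceil\log\lambda\rceil$, so that $\lambda\le q<2\lambda$. Put $s=(Lqm^t)^{c_0}$, which is at least the length $kN$ of a ruler word. We will choose the odd integer $t$ so that, for all sufficiently large $\lambda$,
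$$tk\le\lambda\qquad\text{and}\qquad T(s)\,q^{-t}\le 1/16. \tag{1}$$

*The distinguisher.* Given an oracle on $\{0,1\}^\lambda$, fix all but the first $tk$ input bits to zero and call the resulting function $F$. Run the predictor $A'$ of Lemma 2 with the ruler encoding and the uniform distribution on $\{0,1\}^{tk}$. Use the oracle to classify examples and to answer queries. Finally, query the challenge $x^*$, and accept if the guess of $A'$ equals $F(x^*)$. The running time is polynomial in $s$ and $T(s)$.

If the oracle comes from the family, then $F$ has a branching program of size at most $L$. By Theorem 6, Lemma 2 and (1), the distinguisher accepts with probability at least $3/4-1/16=11/16$.

Suppose instead that the oracle is uniformly random. Before the challenge is drawn, $F$ has been evaluated at no more than $T(s)$ of its $q^t$ inputs. By (1), $x^*$ is one of them with probability at most $1/16$. Otherwise $F(x^*)$ is independent of the guess, because no late query is made on $x^*$. So the distinguisher accepts with probability at most $9/16$. Its advantage is therefore at least $1/8$.

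It remains to choose $t$.

*Part 1.* Suppose $T(s)=s^d$ for a constant $d$. Take a constant odd $t\geq 3$ with $t>d\,c_0(c_1+1)$. Then $m^t$ is constant, so
$$T(s)=O\big(\lambda^{d\,c_0(c_1+1)}\big)=o(q^t).$$
Also $tk=O(\log\lambda)$, so (1) holds. The distinguisher runs in time polynomial in $\lambda$, contrary to the hypothesis.

*Part 2.* Put $c_2=c_0(c_1+3)$ and $\delta=1/(2c_2^2)$, and suppose $T(s)=s^{\delta\log s/\log\log s}$. Let $t$ be the largest odd integer with $(t+2)^t\le\lambda$. Then $t=(1+o(1))\log\lambda/\log\log\lambda$ and $\lambda\le s\le\lambda^{c_2}$. Hence
$$\log T(s)\le\frac{(\log\lambda)^2}{2\log\log\lambda},\qquad \log q^t=tk=(1+o(1))\,\frac{(\log\lambda)^2}{\log\log\lambda},$$
and (1) holds. The distinguisher runs in time $\lambda^{O(\log\lambda/\log\log\lambda)}$. This is less than $\lambda^{\log\lambda}$ for large $\lambda$, again contrary to the hypothesis. Q.E.D.
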